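# Learning HMMs with Nonparametric Emissions and Arbitrarily Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for learning hidden Markov models (HMMs) with $\beta$-Hölder emission densities deteriorate as the number of states grows. We ask what learning costs when that number is unrestricted. For sequences of fixed length, a spectral algorithm attains the one-dimensional rate, with no logarithmic factor and no assumption on the hidden chain. For long sequences, Doeblin's condition alone makes the sample complexity polynomial in the length. When the Hölder ball is large enough that densities can vanish, we determine the exponent: at every mixing rate if $\beta\le1$, and at all sufficiently slow rates if $\beta>1$. It comes from balancing the mixing rate against a Rényi-type capacity of the ball. For every $\beta$ there is a phase transition. Fast chains have the same exponent as a single state, while for slow chains the exponent is asymptotic to the Shannon capacity times the mean regeneration time.

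## 1 Introduction

An HMM has an initial distribution $\pi$ on $m$ states, a transition matrix $T$, and emission densities $O_1,\dots,O_m$. Kandasamy, Al-Shedivat and Xing [1] extended the spectral method of [2] to emissions that are only known to be $\beta$-Hölder on $[0,1]$. To learn the density $p(x_{1:t})$ within $\epsilon$ in $L^1$, their theorem asks for a number of observed triples proportional to

$$(t/\epsilon)^{2+3/\beta}\,\sigma_m(P_{21})^{-4-4/\beta},$$

among other factors. Here $P_{21}$ is the density of the first two observations, viewed as a continuous matrix.

Smoothness has a hidden price in this bound. Approximating $P_{21}$ by piecewise polynomials in one variable gives $\sigma_m(P_{21})\lesssim m^{-\beta}$. The bound is therefore at least of order $m^{4\beta+4}$ for every model. Yet many smooth emissions must resemble one another, and a learner need not tell them apart. This suggests a question: *what does learning cost if the number of states is not restricted at all?*

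Without quantitative conditioning, triples do not determine longer marginals, so we train on sequences of length $t$. We prove the following.

1. **Fixed length.** A spectral algorithm learns $p(x_{1:t})$ from $c^t\epsilon^{-2-1/\beta}$ sequences, uniformly over $m$, $\pi$ and $T$. The dependence on $\epsilon$ is optimal even for $m=1$.
2. **The exponent for long sequences.** Suppose the chain regenerates with probability $1-\rho$ at each step, and emissions may vanish. For $\beta\le1$ and fixed $\epsilon$, exactly $t^{1/s_*+o(1)}$ sequences are needed, where
$$s_*=\sup\{s\le\beta:\ \Lambda(s)\le\log(1/\rho)\}$$
and $\Lambda(s)/s$ is a capacity of the Hölder ball. The minimax prediction regret on one trajectory of length $n$ is $n^{1/(1+s_*)+o(1)}$.
3. **A phase transition.** For every $\beta>0$, the exponent in $t$ equals its one-state value $1/\beta$ below a critical $\rho_c\in(0,1)$ and is strictly larger above it. As $\rho\to1$ it is asymptotic to $C_1/(1-\rho)$, where $C_1$ is the Shannon capacity of the ball.

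**Related Work:** For fixed $m$ and under rank conditions, De Castro, Gassiat and Lacour [3] obtain one-dimensional rates up to logarithms. Abraham, Gassiat and Naulet [4] quantify the role of conditioning when $m=2$. Han, Jiang and Wu [5] bound prediction risk for general emission classes without conditioning or mixing, but their bounds need $n\gtrsim m^2$. Sharan et al. [6] predict with windows of length proportional to $\log m$. None of these guarantees is uniform in $m$. The closest analogue of our second result is due to Wu, Hosseini and Santhanam [7], who find power-law redundancy for binary Markov sources whose dependence on the past decays exponentially. Their contexts are observed exactly, so no noisy channel enters.

For mixtures of products, Vandermeulen and Ledent [8] obtain the rate $N^{-1/3}$, up to logarithms, with a fixed number of Lipschitz components. Chhor, Klopp and Tsybakov [9] obtain $\min\{(m/N)^{\beta/(2\beta+1)},N^{-\beta/(2\beta+2)}\}$, up to logarithms, for bivariate Hölder densities of rank $m$. Our first result shows that $m$ disappears when the components obey a common Hölder bound on all of $[0,1]$, as in [1]. Tensor-product expansions are standard for mixed smoothness [10], but truncating them costs a power of $\log N$ that grows with dimension. We remove it using the nuclear norm, with a basic inequality familiar from [11].

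## 2 A Short Review of Channel Capacities

Let $\mathcal F$ be a set of at least two densities on $[0,1]$, all bounded by $K$. View it as a channel that receives $f$ and outputs a draw from $f$. Its Rényi capacity of order $\alpha>1$ is

$$C_\alpha=\sup_\mu\frac{\alpha}{\alpha-1}\log\int(\mathbb E_\mu f^\alpha)^{1/\alpha},$$

where $\mu$ ranges over finitely supported laws on $\mathcal F$. Its Shannon capacity is $C_1=\sup_\mu\mathbb E_\mu\mathrm{KL}(f\|\mathbb E_\mu f)>0$. These are finite. We use two facts from [14]: $C_\alpha$ is continuous in $\alpha\ge1$, and $C_\alpha=\min_q\sup_{f\in\mathcal F}D_\alpha(f\|q)$, where $D_\alpha$ is the Rényi divergence.

An *ensemble of length $\ell$* is a finitely supported law $\mu$ on products $F=f_1\otimes\dots\otimes f_\ell$ with $f_i\in\mathcal F$. Let $\mathcal P_\ell$ be the set of their means $\mathbb E_\mu F$. For $0<s\le1$, with $0/0=0$, define

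$$\Phi_s(\mu)=\int\frac{\mathbb E_\mu F^{1+s}}{(\mathbb E_\mu F)^s},\qquad \Lambda(s)=\sup_{\ell,\mu}\frac1\ell\log\Phi_s(\mu).\tag{1}$$

The moment $\Phi_s$ is familiar from channel resolvability [12, 13].

**Lemma 1.** *The function $\Lambda$ is lower semicontinuous, and $\Lambda(s)/s$ is nondecreasing and at most $\log K$. For $s<1$,*
$$C_{1+s}\le\Lambda(s)/s\le C_{1/(1-s)}.$$
*In particular $\Lambda(s)/s\to C_1$ as $s\to0$.*

## 3 Nonparametric HMMs and the Regenerative Representation

**Notation:** Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. From now on, $\mathcal F$ is the set of densities on $[0,1]$ whose derivative of order $\lfloor\beta\rfloor$ is Hölder with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$. This set is convex and uniformly bounded. Its members are uniformly Hölder with exponent $\gamma=\min(\beta,1)$.

We write $T(i,j)=\mathbb P(h_{u+1}=i\mid h_u=j)$. Conditioning on the hidden path shows that $p(x_{1:t})\in\mathcal P_t$ whenever all $O_j\in\mathcal F$. Constants $c$ may change between occurrences. They never depend on $m$, sample sizes or sequence lengths.

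**The model class:** For $\rho\in(0,1)$, let $\mathcal M_\rho$ contain all HMMs with any finite number of states, any $\pi$, emissions in $\mathcal F$, and

$$T(i,j)\ge(1-\rho)\nu_i\quad\text{for some probability vector }\nu.$$

This is Doeblin's condition. Equivalently, $T=(1-\rho)\nu\mathbf 1^\top+\rho T'$ with $T'$ stochastic. At each time $u\ge2$, an independent coin *resets* the chain to $\nu$ with probability $1-\rho$. The resets are not observed. The classes $\mathcal M_\rho$ increase with $\rho$.

**Measures of difficulty:** Let $N_\rho(t,\epsilon)$ be the least number of independent length-$t$ sequences from which some estimator achieves $\|\hat p-p\|_{L^1}\le\epsilon$ with probability at least $2/3$, throughout $\mathcal M_\rho$. Also let

$$R_\rho(N,t)=\inf_Q\sup_{\mathcal M_\rho}\mathrm{KL}\big(p(x_{1:t})^{\otimes N}\,\|\,Q\big).$$

By the chain rule, $R_\rho(1,n)$ is the minimax cumulative KL error of the one-step predictive densities along one trajectory.

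The conditions of [1], that $\pi$ and $O$ be positive and that $T$ and $O$ have rank $m$, change neither quantity. To see this, move any model slightly towards one with uniform $\pi$, transition matrix $(1-\rho)\nu\mathbf 1^\top+\rho I$, and positive, linearly independent emissions. The relevant determinants are nonzero polynomials in the step size, so models meeting the conditions are dense. Both risks are lower semicontinuous.

## 4 Spectral Learning without a Rank

### 4.1 Multiresolution Blocks

Let $V_j$ be the space of piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on $2^j$ equal cells, with $V_{-1}=\{0\}$. Let the vector $\psi_j(x)$ list an orthonormal basis of $V_j\ominus V_{j-1}$. Rescaling and Taylor's theorem give $c_0=c_0(\beta,L)$ such that

$$\dim\psi_j\le c_02^j,\qquad\|\psi_j(x)\|^2\le c_02^j,\qquad\Big\|\int f\psi_j\Big\|\le c_02^{-j\beta}\quad(f\in\mathcal F).\tag{2}$$

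For $\mathbf j\in\{0,1,\dots\}^t$, write $|\mathbf j|=\sum_ij_i$. Choose a cut $\tau\in\{0,\dots,t\}$ with

$$\Big|\sum_{i\le\tau}j_i-\sum_{i>\tau}j_i\Big|\le\max_ij_i.\tag{3}$$

One exists because the difference runs from $-|\mathbf j|$ to $|\mathbf j|$ in steps of at most $2\max_ij_i$. Define past and future features

$$u_{\mathbf j}(x)=\bigotimes_{i\le\tau}\psi_{j_i}(x_i),\qquad v_{\mathbf j}(x)=\bigotimes_{i>\tau}\psi_{j_i}(x_i).$$

For $p\in\mathcal P_t$, the matrix $\Theta_{\mathbf j}=\mathbb E_p[u_{\mathbf j}v_{\mathbf j}^\top]$ is an average of rank-one matrices. By (2), its nuclear norm is at most $r_{\mathbf j}=c_0^t2^{-\beta|\mathbf j|}$.

### 4.2 The Algorithm

**Algorithm 1.** The input is $N$ sequences of length $t$.

- For each $\mathbf j$ with $2^{|\mathbf j|}\le N$, compute the sample mean $\hat\Theta_{\mathbf j}$ of $u_{\mathbf j}v_{\mathbf j}^\top$.
- Compute its Frobenius projection $\tilde\Theta_{\mathbf j}$ onto the nuclear ball of radius $r_{\mathbf j}$, by soft-thresholding its singular values.
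- Return $\hat p(x)=\sum_{\mathbf j}u_{\mathbf j}(x)^\top\tilde\Theta_{\mathbf j}v_{\mathbf j}(x)$.

The matrices have at most $(2c_0)^tN^2$ entries in total, and none is inverted.

## 5 Analysis

Our first theorem needs no mixing.

**Theorem 2.** *There is $c=c(\beta,L)$ such that, for all $N,t\ge1$ and $p\in\mathcal P_t$, Algorithm 1 satisfies*
$$\mathbb E\|\hat p-p\|_{L^1}^2\le\mathbb E\|\hat p-p\|_{L^2}^2\le c^tN^{-2\beta/(2\beta+1)}.$$

The lower bounds use one further condition.

**Assumption 1.** *Some density $f^0$ with Hölder constant strictly below $L$ vanishes on an interval $A$.*

This holds for all large $L$. For $\beta\le1$ it holds whenever $L>1+\beta$: take $f^0\propto(x-a)_+^\beta$ with $a>0$ small. Define

$$s_*=\sup\{s\in(0,\gamma]:\ \Lambda(s)\le\log(1/\rho)\},$$

which is positive by Lemma 1. Our main result is the following.

**Theorem 3.** *Let Assumption 1 hold and fix $\rho,\epsilon\in(0,1)$. Suppose that $\beta\le1$, or that $\beta>1$ and $\rho>e^{-\Lambda(1)}$. Then, as $t,n\to\infty$,*
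$$N_\rho(t,\epsilon)=t^{1/s_*+o(1)},\qquad R_\rho(1,n)=n^{1/(1+s_*)+o(1)}.$$
*The upper bounds hold for all $\beta,L,\rho$, without Assumption 1.*

**Theorem 4.** *Let $\beta>0$, let Assumption 1 hold, and fix $\epsilon\in(0,1)$. Put $\zeta(\rho)=\limsup_t\log N_\rho(t,\epsilon)/\log t$. There is $\rho_c\in(0,1)$ such that*
$$N_\rho(t,\epsilon)=t^{1/\beta+o(1)}\ \text{ for }\rho<\rho_c,\qquad\zeta(\rho)>1/\beta\ \text{ for }\rho>\rho_c.$$
*If $\beta\le1$, then $\rho_c=e^{-\Lambda(\beta)}$. For every $\beta$, $(1-\rho)\zeta(\rho)\to C_1$ as $\rho\to1$.*

**Synopsis:** Two difficulties compete. First, a single emission can hide $t^{1/\beta}$ bits in bumps of height $1/t$, and a sequence of length $t$ is just long enough to notice them. This is the effect of vanishing densities on Hellinger rates observed by Birgé [15]. Second, the chain can transmit a codeword and then reveal a bit attached to it. A transmission of length $\ell$ survives with probability $\rho^\ell$, while the number of distinguishable codewords grows exponentially in $\ell$. Theorem 3 says that nothing is harder than the worse of these two mechanisms.

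### 5.1 Upper Bounds by Randomised Rounding

Call $s>0$ *attainable at $\rho$* if $R_\rho(N,t)\le c(Nt)^{1/(1+s)}\log(2Nt)$ for all $N,t$.

**Lemma 5.** *(a) Every $s\in(0,\gamma)$ with $\Lambda(s)<\log(1/\rho)$ is attainable at $\rho$. (b) For every $\beta>0$, the value $s=\beta$ is attainable at all sufficiently small $\rho$.*

### 5.2 Lower Bounds by Coding

An *$(M,\xi,d)$-family* consists of models $\mathbb P_\omega\in\mathcal M_\rho$, indexed by $\omega\in\{0,1\}^M$, and disjoint sets $E_1,\dots,E_M\subset[0,1]^d$ with two properties:

- For every $u\ge2$, $\ \omega_i\,\xi/M\le\mathbb P_\omega(x_{u:u+d-1}\in E_i)\le(\omega_i+\tfrac14)\,\xi/M$.
- For every $S\subset[M]$, the events $\{x_{u:u+d-1}\in\bigcup_{i\in S}E_i\}$, $u\ge2$, are pairwise nonpositively correlated.

Call $s$ *hard at $\rho$* if such families exist for all large $M$, with $\xi\ge cM^{-s}$ and $d=O(\log M)$.

**Lemma 6.** *Let Assumption 1 hold. (a) Every $s\in(0,1]$ with $\Lambda(s)>\log(1/\rho)$ is hard at $\rho$. (b) The value $s=\beta$ is hard at every $\rho$, using one-state models.*

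**On the proofs:** Lemma 5(a) combines a Maurey-type sparsification [16] with two-part coding [17]. The obstacle is that even one Hölder density is expensive to describe accurately. We expand it into nonnegative pieces and round the weights on grids that depend on resolution. Lemma 6(a) uses Shannon's threshold decoding [18] under an exponential tilt. There the obstacle is that an unobserved reset could imitate a rare codeword, which we prevent with synchronisation symbols. The passage between regret and estimation follows Yang and Barron [19]. Complete proofs are in the appendices.

## 6 An Example

Take Lipschitz emissions with $L\ge16$. The ball contains $\lfloor\sqrt L/2\rfloor$ triangular densities with disjoint interiors (here the floor is the usual one), and all its members are bounded by $\sqrt{2L}$. Hence

$$\log\lfloor\sqrt L/2\rfloor\le\Lambda(s)/s\le\log\sqrt{2L}.$$

It follows that $\rho_c\asymp L^{-1/2}$. For fixed $\rho$, the exponent $1/s_*$ is asymptotic to $\log L/(2\log(1/\rho))$ as $L\to\infty$. At $L=100$, the exponent is exactly $1$ for $\rho\le0.07$. It lies in $[2.3,3.9]$ at $\rho=0.5$ and in $[15,26]$ at $\rho=0.9$.

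## 7 Conclusion

Smoothness and regeneration suffice for polynomial sample complexity, with no bound on the number of states. The exponent is governed by how much information the emissions can carry before the chain resets.

Three matters remain open. For $\beta>1$ and $\rho_c\le\rho\le e^{-\Lambda(1)}$, we only locate the exponent in $[1/\beta,1]$. We have no single-letter formula for $\Lambda$ beyond the bounds of Lemma 1. Finally, the estimator behind Theorem 3 is a large Bayesian mixture, and we do not give an efficient implementation.

## A Properties of the Capacity

**Proof of Lemma 1.** Put $p=\mathbb E_\mu F$. Draw $F\sim\mu$ and then $y\sim F$. Then $\Phi_s(\mu)=\mathbb E(F(y)/p(y))^s$, and the ratio is bounded because $\mu$ has finite support. Thus $\Phi_s(\mu)$ is continuous in $s$ and $\Phi_s(\mu)^{1/s}$ is nondecreasing. Taking suprema gives the semicontinuity and monotonicity. Also $\Phi_s(\mu)\le K^{s\ell}\int_{p>0}p^{1-s}\le K^{s\ell}$.

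For $\ell=1$, Hölder's inequality gives $\int(\mathbb E_\mu f^{1+s})^{1/(1+s)}\le\Phi_s(\mu)^{1/(1+s)}$. This proves the lower bound.

For the upper bound, put $\alpha=1/(1-s)$. Let $q$ attain $\min_q\sup_fD_\alpha(f\|q)$, and put $Q=q^{\otimes\ell}$. Two more applications of Hölder's inequality give

$$\Phi_s(\mu)\le\int(\mathbb E_\mu F^\alpha)^{1/\alpha}\le\Big(\mathbb E_\mu\int F^\alpha Q^{1-\alpha}\Big)^{1/\alpha}\le e^{\ell sC_\alpha}.\qquad\square$$

## B Analysis of Algorithm 1

**Proof of Theorem 2.** Fix a retained block $\mathbf j$ and drop its subscript. Let $a$ and $b$ be the two sums in (3). Put $n=a+b$ and $n'=n-\max_ij_i$. Then $2^n\le N$ and $\max(a,b)\le n-n'/2$.

Write $Z=\hat\Theta-\Theta=N^{-1}\sum_iY_i$, where the $Y_i$ are independent copies of $Y=uv^\top-\Theta$. Projection onto a convex set containing $\Theta$ gives $\|\tilde\Theta-\Theta\|_F^2\le\langle Z,\tilde\Theta-\Theta\rangle$. Therefore

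$$\|\tilde\Theta-\Theta\|_F^2\le\min\{4r^2,\ \|Z\|_F^2,\ 2r\|Z\|_{\rm op}\}.\tag{4}$$

By (2), $\|Y\|_F^2\le c^t2^n$. Since $p\le K^t$ and the features are orthonormal,

$$\mathbb EYY^\top\preceq\mathbb E\big[\|v\|^2uu^\top\big]\preceq c^t2^bI.$$

Hence $\|\mathbb EYY^\top\|_F^2\le c^t2^{n+b}$, and likewise $\|\mathbb EY^\top Y\|_F^2\le c^t2^{n+a}$.

Expand $\mathbb E\operatorname{tr}(ZZ^\top)^2$. Only terms with no unrepeated index survive. The crossing term satisfies $\mathbb E\operatorname{tr}(Y_1Y_2^\top)^2\le\mathbb E\|Y_1Y_2^\top\|_F^2=\|\mathbb EY^\top Y\|_F^2$. Thus

$$\mathbb E\|Z\|_{\rm op}^4\le\frac{\mathbb E\|Y\|_F^4}{N^3}+\frac{\|\mathbb EYY^\top\|_F^2+2\|\mathbb EY^\top Y\|_F^2}{N^2}\le\frac{c^t2^{2n-n'/2}}{N^2}.$$

Put $\varphi=N^{-2\beta/(2\beta+1)}$ and $w=n-(\log_2N)/(2\beta+1)$. Taking expectations in (4),

$$\mathbb E\|\tilde\Theta-\Theta\|_F^2\le c^t\varphi\min\{2^{-2\beta w},\ 2^w,\ 2^{(1/2-\beta)w-n'/8}\}\le c^t\varphi\,2^{-\kappa(|w|+n')}$$

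for some $\kappa=\kappa(\beta)>0$. The last step takes a weighted geometric mean of the third entry, with small weight, and the minimum of the first two.

To sum over $\mathbf j$, choose the position of a maximal entry, then the other $t-1$ entries, whose sum is $n'$, and finally the maximal entry. This gives

$$\sum_{\mathbf j}2^{-\kappa(|w|+n')}\le2t(1-2^{-\kappa})^{-t}\le c^t.$$

A discarded block has $2^n>N$. It contributes at most $r^2\le c^t\varphi2^{-\kappa'n}$, where $\kappa'=2\beta-2\beta/(2\beta+1)>0$. These terms also sum to at most $c^t\varphi$. Parseval's identity completes the proof. $\square$

## C Upper Bounds on the Regret

Let $\mathcal R_\ell(k)=\inf_Q\sup_{p\in\mathcal P_\ell}\mathrm{KL}(p^{\otimes k}\|Q)$, with $\mathcal R_\ell(0)=0$.

**Lemma 7.** *Suppose that $\rho\Gamma<1$ and that, for all $k,\ell\ge1$,*
$$\mathcal R_\ell(k)\le c(k\Gamma^\ell)^{1/(1+s)}\log(2k).\tag{5}$$
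*Then $s$ is attainable at $\rho$.*

**Proof.** Condition on the reset times, whose law depends only on $\rho$. They cut the data into independent segments. Initial segments follow the HMM $(\pi,T',O)$, and all others follow $(\nu,T',O)$. For each $\ell$, the segments of length $\ell$ therefore form two i.i.d. samples from members of $\mathcal P_\ell$.

Assign a nearly minimax $Q$ to each sample, take the product, and average over the reset times. By joint convexity of KL, the regret is at most the expected sum of the separate regrets. The expected number of segments of length $\ell$ is at most $Nt\rho^{\ell-1}$. Jensen's inequality gives

$$R_\rho(N,t)\le c\log(2Nt)\sum_{\ell\ge1}(Nt\rho^{\ell-1}\Gamma^\ell)^{1/(1+s)},$$

and the series converges. $\square$

**Lemma 8.** *Let $p\in\mathcal P_\ell$, let $z\ge0$ be integrable, and let $q$ be the density proportional to $z+1/k$. Then*
$$k\,\mathrm{KL}(p\|q)\le1+ck\ell\log(2k)\int\min\{|z-p|,\ (z-p)^2/p\},$$
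*where the minimum means $z$ when $p=0$.*

**Proof.** Put $\phi(a,b)=a\log(a/b)-a+b$ and $\tau=1/k$. Applying $\log x\le x-1$ to the normalising constant gives $\mathrm{KL}(p\|q)\le\int\phi(p,z+\tau)$.

Where $z\ge p/2>0$, use $\partial_b\phi\le1$ and $\phi(p,z)\le(z-p)^2/z$. The integrand is then at most $\tau$ plus twice the minimum. Where $z<p/2$, the integrand is at most $\tau+p\log(kK^\ell)$, and the minimum is at least $p/4$. Where $p=0$, the integrand is $\tau+z$. $\square$

**Proof of Lemma 5(a).** By Lemma 7, it suffices to prove (5) for every $\Gamma>e^{\Lambda(s)}$. Fix $\delta>0$ with $(1+\delta)^{1+s}e^{\Lambda(s)}<\Gamma$.

*Step 1: a nonnegative expansion.* For $f\in\mathcal F$, let $\underline f_j$ equal the infimum of $f$ on each dyadic cell of level $j$. Given $J$, let $g_f$ be $\underline f_J$ rounded down to multiples of $2^{-J}$. The functions $g_f$ form a finite set $\mathcal G$. Put $\Delta_{J+1}f=\underline f_{J+1}-g_f$, and $\Delta_jf=\underline f_j-\underline f_{j-1}$ for $j>J+1$. Then

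$$f=g_f+\sum_{j>J}\Delta_jf,\qquad0\le\Delta_jf\le b_j:=c_12^{-j\gamma},$$

with $c_1$ independent of $J$. Since $s<\gamma$, we can fix $J$ so that

$$\sum_{j>J}j^{-2}\le\delta,\qquad\sum_{j>J}j^{3s}2^{js}b_j\le\delta.\tag{6}$$

A *coarse letter* is a member of $\mathcal G$. A *fine letter* of level $j>J$ is $2^j\mathbf 1_I$, for a dyadic cell $I$ of that level. Thus $\Delta_jf$ is a nonnegative combination of fine letters, with total weight at most $b_j$.

A *word* $G$ is a sequence of $\ell$ letters, evaluated as their tensor product. Its *pattern* records the set $S$ of fine positions and their levels $(j_i)_{i\in S}$. Expanding every factor in $p=\mathbb E_\mu F$ gives $p=\sum_Gw_GG$ with $w_G\ge0$. The words of a given pattern have total weight at most $\prod_{i\in S}b_{j_i}$.

*Step 2: rounding.* Put

$$\lambda=(ke^{\ell\Lambda(s)})^{1/(1+s)},\qquad\lambda_G=\lambda\prod_{i\in S}(j_i^3b_{j_i})^{-1}.$$

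Independently round each $\lambda_Gw_G$ to an adjacent integer $n_G$, preserving its mean. Set $z_n=\sum_Gn_GG/\lambda_G$. This function vanishes wherever $p$ does. Moreover,

$$\mathbb E|n_G-\lambda_Gw_G|^{1+s}\le\mathbb E|n_G-\lambda_Gw_G|\le2\lambda_Gw_G.$$

Independent centred variables satisfy $\mathbb E|\sum X_i|^{1+s}\le2\sum\mathbb E|X_i|^{1+s}$ for $0\le s\le1$ [20]. Together with Fatou's lemma, this gives, pointwise,

$$\mathbb E|z_n-p|^{1+s}\le4\sum_G\lambda_G^{-s}w_GG^{1+s}.\tag{7}$$

Fix a pattern, and write $h=\prod_{i\in S}\Delta_{j_i}f_i(y_i)$ and $F'=\prod_{i\notin S}f_i(y_i)$. Every piece of the expansion lies below $f$, so

$$p\ge\mathbb E_\mu[hF'],\qquad\sum_{G\text{ in the pattern}}w_GG^{1+s}\le\Big(\prod_{i\in S}2^{j_is}\Big)\mathbb E_\mu[hF'^{\,1+s}].$$

For fixed $y_S$ with $\mathbb E_\mu h>0$, reweighting $\mu$ by $h$ produces an ensemble of length $\ell-|S|$. Definition (1) then yields

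$$\int\frac{\mathbb E_\mu[hF'^{\,1+s}]}{(\mathbb E_\mu[hF'])^s}\,dy_{S^c}\le(\mathbb E_\mu h)^{1-s}e^{(\ell-|S|)\Lambda(s)}\le e^{(\ell-|S|)\Lambda(s)}\prod_{i\in S}b_{j_i}^{1-s}.$$

The same bound is immediate if $\mathbb E_\mu h=0$ or $|S|=\ell$. Integrate over $y_S$, multiply by $\lambda_G^{-s}\prod_{i\in S}2^{j_is}$, and sum over patterns. By (6) and (7),

$$\mathbb E\int\frac{|z_n-p|^{1+s}}{p^s}\le4\lambda^{-s}\big(e^{\Lambda(s)}+\delta\big)^\ell\le\frac{4\lambda(1+\delta)^\ell}{k}.\tag{8}$$

*Step 3: description length.* Give each coarse letter weight $1/(2|\mathcal G|)$ and each fine letter of level $j$ weight $2^{-2j-1}$. These weights sum to at most one. Let $\theta_G$ be half the product of the weights of the letters in $G$. Then

$$\sum_G\theta_G\le\tfrac12,\qquad\log(1/\theta_G)\le c\ell\prod_{i\in S}j_i.$$

The formula $\Pi(n)=\prod_G(1-\theta_G)\theta_G^{n_G}$ defines a prior on finitely supported arrays of nonnegative integers. For our random array,

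$$\mathbb E\log\frac1{\Pi(n)}\le\log2+c\ell\lambda\sum_{\text{patterns}}\prod_{i\in S}j_i^{-2}\le c\ell\lambda(1+\delta)^\ell.\tag{9}$$

In particular, the array is almost surely finitely supported.

*Step 4: the mixture.* Let $q_n\propto z_n+1/k$ and $Q=\sum_n\Pi(n)q_n^{\otimes k}$. This $Q$ does not depend on $p$. For every $n$,

$$\mathrm{KL}(p^{\otimes k}\|Q)\le\log(1/\Pi(n))+k\,\mathrm{KL}(p\|q_n).$$

The minimum in Lemma 8 is at most $|z_n-p|^{1+s}/p^s$. Averaging over the rounding and using (8) and (9) gives $\mathcal R_\ell(k)\le c\ell(1+\delta)^\ell\lambda\log(2k)$. By the choice of $\delta$, this implies (5). $\square$

**Proof of Lemma 5(b).** We first convert Theorem 2 into an entropy bound. Let $p_1,\dots,p_H\in\mathcal P_\ell$ have pairwise $L^2$ distances in $[\eta,4\eta]$. The densities $(p_i+1)/2$ belong to $\mathcal P_\ell$. They are $\eta/2$-separated, and their pairwise KL divergences are at most $8\eta^2$.

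By Theorem 2, $\lceil c^\ell\eta^{-2-1/\beta}\rceil$ samples identify one of them with probability at least $2/3$. Fano's inequality gives $\log H\le c^\ell(\eta^{-1/\beta}+\eta^2+1)$. This bounds the number of $\eta$-balls needed to cover any $2\eta$-ball of $\mathcal P_\ell$.

Sum over dyadic radii, starting from the diameter, which is at most $2K^{\ell/2}$. For $\eta\le1$ we obtain an $\eta$-net of $\mathcal P_\ell$ with log-cardinality at most $c^\ell\eta^{-1/\beta}$. Apply Lemma 8 to its members and mix uniformly:

$$\mathcal R_\ell(k)\le c^\ell\eta^{-1/\beta}+1+ck\ell\eta\log(2k).$$

Taking $\eta=k^{-\beta/(1+\beta)}$ gives (5) with $s=\beta$ and some $\Gamma=\Gamma(\beta,L)$. Lemma 7 applies whenever $\rho<1/\Gamma$. $\square$

## D Construction of Hard Families

**Proof of Lemma 6(b).** Divide $A$ into $M$ equal intervals $E_i$, and put $\xi=cM^{-\beta}$. Let $\chi_i$ be a rescaled copy of a fixed smooth nonnegative bump, supported in $E_i$ and of mass $\xi/M$. For small $c$, every density

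$$\Big(1-\frac\xi M\sum_i\omega_i\Big)f^0+\sum_i\omega_i\chi_i$$

belongs to $\mathcal F$. The corresponding i.i.d. processes form an $(M,\xi,1)$-family. $\square$

**Proof of Lemma 6(a).** Some ensemble $\mu_0$, of length $r_0$, has $\rho^{r_0}\Phi_s(\mu_0)>1$. The moment $\Phi_s$ is multiplicative under tensor products. Taking a large tensor power gives an ensemble $\mu$ of length $r$, and a number $\delta>0$, such that

$$\rho^{r+1}|A|\,\Phi\,e^{-5\delta}\ge1,\qquad\Phi:=\Phi_s(\mu).\tag{10}$$

*Step 1: tilting.* Write the atoms of $\mu$ as $F_a$, with weights $\mu_a>0$ and mean $p$. Put $\iota(a,y)=\log(F_a(y)/p(y))$ and $\Phi_a=\int F_ae^{s\iota}$. Consider the probability law

$$\tilde P(a,dy)=\mu_aF_a(y)e^{s\iota(a,y)}\,dy/\Phi.$$

The variable $\iota$ is integrable under $\tilde P$, because it is bounded above and $F_ae^{s\iota}=pe^{(1+s)\iota}$. Set

$$\bar\iota=\tilde{\mathbb E}\,\iota,\qquad D=\tilde{\mathbb E}\log(\Phi_a/\Phi),\qquad B=\bar\iota-D.$$

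Here $D\ge0$, since it is the KL divergence of the tilted law of $a$ from $\mu$.

For a string $\mathbf a$ of $k$ indices, let $F_{\mathbf a}$ and $\Phi_{\mathbf a}$ be the corresponding products. Let

$$Y_{\mathbf a}=\big\{y:\ |\log(F_{\mathbf a}(y)/p^{\otimes k}(y))-k\bar\iota|\le k\delta\big\}.$$

Call $\mathbf a$ *typical* if $|\log(\Phi_{\mathbf a}/\Phi^k)-kD|\le k\delta$ and $\tilde P^{\otimes k}(Y_{\mathbf a}\mid\mathbf a)\ge1/2$. By the law of large numbers, typical strings have tilted probability at least $1/2$ for large $k$. Undoing the tilt, each satisfies

$$\int_{Y_{\mathbf a}}F_{\mathbf a}\ge\tfrac12\Phi^ke^{k(D-\delta)-sk(\bar\iota+\delta)}\ge2\eta,\qquad\eta:=\tfrac14\Phi^ke^{-k(sB+2\delta)}.\tag{11}$$

The second inequality uses $s\le1$ and $D\ge0$. The integral is at most one, and (11) holds for every $\delta>0$ and all large $k$. Hence $sB\ge\log\Phi>0$. Decrease $\delta$, if necessary, so that $B>3\delta$.

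*Step 2: a code.* Given a large $M$, put $k=\lceil\log(2M)/(B-3\delta)\rceil$. Draw $2M$ independent strings from the tilted law conditioned on typicality. Call their products $F_i$ and their sets $Y_i$. The sampling law is at most $2e^{k(D+\delta)}\mu^{\otimes k}$. Conditionally on string $i$, every $y\in Y_i$ therefore satisfies

$$\mathbb E\sum_{i'\ne i}F_{i'}(y)\le4Me^{k(D+\delta)}p^{\otimes k}(y)\le2e^{-k\delta}F_i(y).$$

Let $\mathcal D_i$ be the part of $Y_i$ where $\sum_{i'\ne i}F_{i'}\le F_i/4$. By Markov's inequality, the expected fraction of the $F_i$-mass of $Y_i$ lying outside $\mathcal D_i$ is at most $8e^{-k\delta}\le1/4$. With probability at least $1/2$, then, $\int_{\mathcal D_i}F_i\ge\eta$.

Some realisation has at least $M$ such indices. Keep $M$ of them and shrink their sets so that

$$\int_{\mathcal D_i}F_i=\eta,\qquad\sum_{i'\ne i}\int_{\mathcal D_i}F_{i'}\le\eta/4.\tag{12}$$

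The sets $\mathcal D_i$ are disjoint, since $F_i$ is the strict maximum on $\mathcal D_i$.

*Step 3: the HMM.* Put $d=(r+1)(k+1)+1$. The states are pairs $(i,\text{age})\in[M]\times[d+1]$. A reset chooses $i$ uniformly and sets the age to $1$. Otherwise $i$ is kept and the age increases by one, stopping at $d+1$. Take any initial distribution.

Call the numbers $(r+1)j+1$, for $1\le j\le k+1$, *checks*. The emissions are as follows.

- Ages $1,\dots,r+1$ and $d+1$ emit $f^0$.
- Checks emit the uniform density, except that the last check, $d$, emits $f^0$ when $\omega_i=0$.
- The remaining $kr$ ages emit the factors of $F_i$, in order.

Let $E_i\subset[0,1]^d$ require that all check coordinates lie in $A$ and that the $kr$ code coordinates lie in $\mathcal D_i$.

*Step 4: synchronisation.* Consider a window starting at time $u\ge2$ whose check coordinates all lie in $A$. A reset at one of its positions $2,\dots,d$ would leave the age at most $r+1$ at the first check position from there on. That observation would be drawn from $f^0$, which gives $A$ no mass. So almost surely there is no such reset.

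If the age at position $1$ exceeded $1$, the age at position $d$ would then be $d+1$. This is excluded for the same reason. The window thus begins with a reset and contains no other.

It follows that the events in the definition of a family are mutually exclusive for overlapping windows. They are independent for disjoint windows, since the later event requires a fresh reset. Moreover,

$$\mathbb P_\omega(x_{u:u+d-1}\in E_i)=\frac{(1-\rho)\rho^{d-1}|A|^{k+1}}M\sum_{i'}\omega_{i'}\int_{\mathcal D_i}F_{i'}.$$

By (12), we have an $(M,\xi,d)$-family with $\xi=(1-\rho)\rho^{d-1}|A|^{k+1}\eta$ and $d=O(\log M)$. Finally, $M\ge ce^{k(B-3\delta)}$ and (10) give

$$M^s\xi\ge c\big(\rho^{r+1}|A|\,\Phi\,e^{-5\delta}\big)^k\ge c.\qquad\square$$

## E Proofs of the Main Theorems

**Lemma 9.** *Fix $\epsilon\in(0,1)$. If $s'$ is attainable at $\rho$, then $N_\rho(t,\epsilon)\le t^{1/s'+o(1)}$. If in addition $s$ is hard at $\rho$, then, for large $n$ and $t$,*
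$$R_\rho(1,n)\ge cn^{1/(1+s)},\qquad N_\rho(t,\epsilon)\ge t^{(1+s')/s-1-o(1)}.$$

**Proof.** *Upper bound.* Choose $Q$ within one of the infimum defining $R_\rho(N,t)$. Let $\hat p$ be the average, over $0\le j<N$, of the conditional density under $Q$ of sequence $j+1$ given the first $j$ observed sequences. Convexity and the chain rule give $\mathbb E\,\mathrm{KL}(p\|\hat p)\le(R_\rho(N,t)+1)/N$. Pinsker's and Markov's inequalities prove the first claim.

*A test.* Take an $(M,\xi,d)$-family and a nonempty set $S\subset[M]$. In a sequence of length $t$, count the windows starting at $2,\dots,t-d+1$ that lie in $\bigcup_{i\in S}E_i$. The variance of this count is at most its mean. Put $z=(t-d)\xi|S|/M$. The mean lies in $[z,5z/4]$ if $\omega=1$ on $S$, and in $[0,z/4]$ if $\omega=0$ on $S$. By Chebyshev's inequality, thresholding at $z/2$ distinguishes these cases with each error probability at most $5/z$.

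*Regret.* Use a sequence of length $n$, and let $M$ be an integer close to $cn^{1/(1+s)}$, with $c$ small. Every singleton $S$ then has $z\ge50$, so each bit of $\omega$ is recovered with error probability at most $1/10$. For uniform $\omega$, the mutual information with the data is therefore at least $M/3$. Mutual information under any prior is at most the minimax regret. This proves the second claim.

*Sample complexity.* Take $M=\lceil(t/\log t)^{1/s}\rceil$. The Varshamov–Gilbert bound gives at least $2^{M/8}$ strings $\omega$ at pairwise Hamming distance at least $M/8$. For any two, there is a set $S$ of size at least $M/16$ on which one string is $1$ and the other is $0$. Then $z\ge c\log t$, so their length-$t$ densities are at $L^1$ distance $2-o(1)>2\epsilon$.

A successful estimator using $N$ sequences thus identifies $\omega$ with probability at least $2/3$. By Fano's inequality, the mutual information is at least $M/20$ for large $M$. Hence

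$$M/20\le R_\rho(N,t)\le c(Nt)^{1/(1+s')}\log(2Nt),$$

which gives the last claim. $\square$

**Proof of Theorem 3.** Since $\Lambda(s)/s$ is nondecreasing, every $s'<s_*$ satisfies $\Lambda(s')<\log(1/\rho)$. By Lemma 5(a), it is attainable. Letting $s'\uparrow s_*$ proves both upper bounds.

If $s_*<\gamma$, every $s\in(s_*,\gamma]$ is hard by Lemma 6(a). Letting $s\downarrow s_*$ and $s'\uparrow s_*$ in Lemma 9 proves both lower bounds. This covers $\beta>1$, because $\rho>e^{-\Lambda(1)}$ and lower semicontinuity force $s_*<1$. In the remaining case $s_*=\beta\le1$, and we take $s=\beta$ using Lemma 6(b). $\square$

**Proof of Theorem 4.** For small $\rho$, the value $\beta$ is both attainable and hard, by Lemmas 5(b) and 6(b). Lemma 9 gives $N_\rho(t,\epsilon)=t^{1/\beta+o(1)}$. The lower bound persists for all $\rho$, since the classes increase.

As $\rho\to1$, Theorem 3 applies. Lemma 1 gives $s_*\sim\log(1/\rho)/C_1$, and therefore $\zeta(\rho)\sim C_1/(1-\rho)$. The function $\zeta$ is nondecreasing, so $\rho_c=\sup\{\rho:\zeta(\rho)=1/\beta\}$ lies in $(0,1)$ and has the stated properties.

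If $\beta\le1$, lower semicontinuity shows that $s_*=\beta$ exactly when $\Lambda(\beta)\le\log(1/\rho)$. Hence $\rho_c=e^{-\Lambda(\beta)}$. $\square$
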